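\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OU}{\mbox{\sc ou}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dk}{d_{\mathrm{K}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{A note on lower bounds in the central limit theorem for an Ornstein-Uhlenbeck process reflected at a moving boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $L$ be the idle process of an Ornstein-Uhlenbeck process reflected at an arbitrary continuous deterministic lower boundary. We show that, for each such boundary, the Kolmogorov and total variation distances from $L_t$ to the normal law with the same mean and variance have exactly the order of the skewness of $L_t$. They are at least of order $t^{-3/2}$, and at least of order $t^{-1/2}$ if the boundary is bounded above. Both orders are attained. We also give an explicit integral test on the boundary that is necessary and sufficient for the (functional) central limit theorem.
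\end{abstract}

\section{Introduction}

Reflected Ornstein-Uhlenbeck ($\OU$) processes serve as heavy-traffic models of queues with impatient customers \cite{WG}, with the reflection term measuring the idleness of the server. Mandjes and Spreij \cite{MS} proved a central limit theorem for this idle process, and a functional version, for one-sided reflection at any fixed level. In this note we determine how far their results can be taken in two respects: which boundaries are allowed, and how small the error can be.

We consider
\[
\dd Y_t=(\alpha-\gamma Y_t)\,\dd t+\sigma\,\dd W_t+\dd L_t,\qquad Y_t\geq \ell_t,\qquad Y_0=x\geq\ell_0,
\]
where $\gamma,\sigma>0$ and $W$ is a standard Brownian motion with filtration $\{\mathcal F_t\}$. The process $L$ is continuous and nondecreasing, starts at zero, and grows only when $Y_t=\ell_t$. The \emph{boundary} $\ell$ is any continuous deterministic function. This also covers reflection at zero with a time-dependent $\alpha$: subtract from $Y$ a solution of $m'=\alpha(t)-\gamma m$.

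We measure time in units of $1/\gamma$, measure space from $\alpha/\gamma$ in units of $\sigma/\sqrt{2\gamma}$, and change the sign of $W$. The equation becomes
\begin{equation}\label{eq:sde}
\dd Y_t=-Y_t\,\dd t-\sqrt2\,\dd W_t+\dd L_t.
\end{equation}
Write $V_t=\Var L_t$, let $\kappa_r(\cdot)$ be the $r$-th cumulant, and let $\kappa(\cdot,\ldots,\cdot)$ be a joint cumulant. By $\dk(F)\leq\dtv(F)$ we denote the Kolmogorov and total variation distances from the law of $F$ to the normal law with the same mean and variance. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$. Positive constants $c,C$ may depend on $\ell$ and $x$, while $c_r,C_r$ depend only on $r$; all may change from line to line. The symbol $\asymp$ means that the ratio stays between $c$ and $C$ for large $t$.

For every boundary we prove that $\dk(L_t)\asymp\dtv(L_t)\asymp\kappa_3(L_t)/V_t^{3/2}$, and that this order lies between $V_t^{-3/2}$ and $V_t^{-1/2}$. To express the answer in terms of $\ell$, put
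\begin{equation}\label{eq:I}
a(t)=\min_{0\leq s\leq t}e^{t-s}\max(1,-\ell_s),\qquad
I_r(t)=\int_0^t a(s)^{1-r}e^{-a(s)^2/2}\,\dd s.
\end{equation}
Then $L_t$ is asymptotically normal if and only if $I_2(\infty)=\infty$. If $\ell$ is bounded above, the error has the exact order $I_3(t)/I_2(t)^{3/2}$.

The central limit theorems in \cite{GW,HMS,MS} concern fixed boundaries. For time-inhomogeneous Markov chains, Dobrushin \cite{Dob} and Peligrad \cite{Pel} give sufficient conditions for asymptotic normality. The closest quantitative work we know is by Dolgopyat and Hafouta \cite{DH}. They obtain an error of order at most one over the standard deviation, as well as Edgeworth expansions, for uniformly bounded functionals of uniformly elliptic chains. Those two hypotheses fail here, and our main concern is the matching lower bound. Matching bounds in terms of cumulants are known within a fixed Wiener chaos \cite{NV,NP15}; we obtain ours from convexity. Our integral test is a relative of the Kolmogorov--Erd\H{o}s test \cite{Erd}, in which $I_0(\infty)$ decides whether the unreflected process crosses a monotone boundary at arbitrarily large times.

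Section~\ref{sec:prev} recalls the result of \cite{MS} and explains why a different method is needed. Section~\ref{sec:new} contains the theorems, followed by examples.

\section{A previous result}\label{sec:prev}

Let $\ell$ be constant. Then $Y$ has invariant density $p=\phi/\bar\Phi(\ell)$ on $[\ell,\infty)$. Put $q=p(\ell)$ and $h'=q\bar\Phi/\phi$. Following the martingale method of Zhang and Glynn \cite{ZG}, the authors of \cite{MS} use It\^o's formula to write
\[
L_t-qt=h(Y_t)-h(x)+\sqrt2\int_0^t h'(Y_s)\,\dd W_s.
\]
The ergodic theorem identifies the quadratic variation. It follows that the processes $(L_{nt}-qnt)/(\tau\sqrt n)$ converge weakly to standard Brownian motion, where $\tau^2=2\int_\ell^\infty h'(y)^2p(y)\,\dd y$.

With a moving boundary there is in general no invariant law and no ergodic theorem. The variance may grow arbitrarily slowly, or stay bounded. Moreover, a lower bound on the error requires that contributions from different periods do not cancel.

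We work instead with the explicit solution. Let
\[
U_t=e^{-t}\Big(\sqrt2\int_0^te^s\,\dd W_s-x\Big),\qquad K_t=\int_0^te^{s-t}\,\dd L_s,
\]
so that $Y=K-U$. Skorokhod's lemma, applied to $e^t(Y_t-\ell_t)$, gives
\begin{equation}\label{eq:K}
K_t=\max_{0\leq s\leq t}e^{s-t}(\ell_s+U_s)^+,\qquad L_t=K_t+\int_0^tK_s\,\dd s.
\end{equation}
Thus $L_t$ is a convex function of the noise, whatever the boundary.

\section{The lower bounds}\label{sec:new}

We first compare the error with the skewness, then estimate the cumulants in terms of $\ell$, and finally consider particular boundaries.

\subsection{Main results}

Several proofs use \emph{grid versions} of $K,L,Y$, in which the maximum in \eqref{eq:K} is restricted to a grid $0=t_0<t_1<\cdots$. Along refining grids with vanishing mesh, these converge at each time almost surely and with all moments. Write
\[
U_{t_j}=\theta_jU_{t_{j-1}}+(1-\theta_j^2)^{1/2}\xi_j,\qquad\theta_j=e^{t_{j-1}-t_j},
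\]
with independent standard normal $\xi_j$. The grid version of $K_t$ is a convex $1$-Lipschitz function of $\xi=(\xi_j)$, and that of $Y$ satisfies
\begin{equation}\label{eq:chain}
Y_{t_j}=\max\big(\ell_{t_j},\ \theta_jY_{t_{j-1}}-(1-\theta_j^2)^{1/2}\xi_j\big).
\end{equation}

We use three standard facts. By Harris' inequality, coordinatewise nondecreasing functions of $\xi$ are nonnegatively correlated; a family of such functions is therefore associated. For locally Lipschitz $F,G$ with polynomially bounded gradients we have the Poincar\'e inequality $\Var F(\xi)\leq\ee|\nabla F(\xi)|^2$ and the covariance identity \cite[Section 2.9]{NP12}
\begin{equation}\label{eq:cov}
\begin{split}
\Cov(F(\xi),G(\xi))&=\ee\langle A_F(\xi),\nabla G(\xi)\rangle,\\
A_F(z)&:=\int_0^1\ee\nabla F\big(uz+\sqrt{1-u^2}\,\xi\big)\,\dd u.
\end{split}
\end{equation}
The first lemma excludes cancellation.

\begin{lemma}\label{lem:pos}
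The increments of $L$ are associated. For intervals $D_i\subset[0,t]$ with disjoint interiors,
\begin{equation}\label{eq:super}
\kappa_r(L_t)\geq\sum_i\kappa_r\Big(\int_{D_i}K_s\,\dd s\Big),\qquad r=1,2,3.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat grid versions. By \eqref{eq:chain}, each $Y_{t_j}$ is nonincreasing in $\xi$. The process $L$ is constant between grid points, and its jump at $t_j$ is $(\ell_{t_j}-\theta_jY_{t_{j-1}}+(1-\theta_j^2)^{1/2}\xi_j)^+$. This is nondecreasing in $\xi$, which proves association.

We can write $e^sK_s=\max_{0\leq j\leq m}z_j$, where $z_0=0$ and, for $j\geq1$, $z_j$ is a constant plus $\sum_{i\leq j}w_i\xi_i$ with $w_i>0$. For $i\leq m$ its derivative with respect to $\xi_i$ is almost everywhere
\[
w_i\one\Big\{\max_{i\leq j\leq m}z_j>\max_{j<i}z_j\Big\}.
\]
Raising $\xi_k$ with $k\geq i$ can only raise the first maximum. Raising $\xi_k$ with $k<i$ raises the first maximum at least as much as the second. So all partial derivatives of $K_s$ are nonnegative and nondecreasing in $\xi$.

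Let $F,G,H$ be three variables of the form $K_s-\ee K_s$. Then $\ee FG\geq0$, and \eqref{eq:cov} gives
\[
\ee FGH=\Cov(\langle A_F,\nabla G\rangle,H)+\Cov(\langle A_F,\nabla H\rangle,G)\geq0
\]
by Harris' inequality. Hence all joint cumulants of $K$ of order at most three are nonnegative. Now \eqref{eq:super} follows from \eqref{eq:K} and multilinearity.
\end{proof}

Next we show that $Y$ decorrelates at least as fast as the stationary $\OU$ process, whatever the boundary. The proof combines the Poincar\'e inequality with its reverse form, as in Bakry--\'Emery theory \cite{BGL}. Let $\mathcal G_t$ be generated by $Y_t$ and the increments of $W$ after time $t$.

\begin{lemma}\label{lem:mix}
If $s\leq t$, $F\in L^2(\mathcal F_s)$ and $G\in L^2(\mathcal G_t)$, then
\[
|\Cov(F,G)|\leq e^{-(t-s)}\sqrt{\Var F\,\Var G}.
\]
\end{lemma}

\begin{proof}
By the Markov property and approximation, we may take $F$ and $G$ to be bounded continuous functions of $Y_s$ and $Y_t$, and then pass to a grid containing $s$ and $t$. By induction, $Y_{t_j}$ is a $1$-Lipschitz function of $\xi$.

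For bounded $g$ let $f(y)=\ee[g(Y_{t_j})\mid Y_{t_{j-1}}=y]$. Differentiating the Gaussian density in \eqref{eq:chain} and using Cauchy--Schwarz, we get
\[
f'(y)^2\leq\frac{\theta_j^2}{1-\theta_j^2}\Var\big(g(Y_{t_j})\mid Y_{t_{j-1}}=y\big).
\]
The Poincar\'e inequality now yields
\[
\Var f(Y_{t_{j-1}})\leq\ee f'(Y_{t_{j-1}})^2\leq\frac{\theta_j^2}{1-\theta_j^2}\big(\Var g(Y_{t_j})-\Var f(Y_{t_{j-1}})\big).
\]
Thus $\Var f(Y_{t_{j-1}})\leq\theta_j^2\Var g(Y_{t_j})$. Iterate from $t$ back to $s$.
\end{proof}

\begin{lemma}\label{lem:cum}
Let $r\geq2$, let $k_1\leq\cdots\leq k_r$ be positive integers, and let $F_i\in L^r(\mathcal G_{k_i-1}\cap\mathcal F_{k_i})$. Then
\begin{equation}\label{eq:joint}
|\kappa(F_1,\ldots,F_r)|\leq C_re^{-c_r(k_r-k_1)}\prod_i\|F_i-\ee F_i\|_r.
\end{equation}
If $\Delta_k$ is the increment of $L$ over $[s,t]\cap[k-1,k]$, then $\Var\Delta_k\leq9$ and
\begin{equation}\label{eq:cum}
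|\kappa_r(L_t-L_s)|\leq C_r\sum_k\ee|\Delta_k-\ee\Delta_k|^r\leq C_r'\Var(L_t-L_s).
\end{equation}
\end{lemma}

\begin{proof}
For $u\leq v$, the operator $G\mapsto\ee[G\mid\mathcal F_u]-\ee G$ on $L^p(\mathcal G_v)$ has norm at most $2$ for $p=1,\infty$, and at most $e^{-(v-u)}$ for $p=2$. By interpolation its norm is at most $2e^{-2(v-u)/r}$ for $r/(r-1)\leq p\leq r$.

Center the $F_i$. If $k_1=k_r$, use H\"older's inequality. Otherwise split the variables into two groups at the largest gap between consecutive $k_i$, which is at least $(k_r-k_1)/r$. By the operator bound and H\"older's inequality, each mixed moment factorizes over the two groups up to an error that is exponentially small in this gap, times the product of the $L^r$ norms involved. The cumulant formed from the factorized moments is that of two independent groups, hence zero. This proves \eqref{eq:joint}. Summation and the inequality $\prod_i y_i\leq\sum_iy_i^r$ give the first part of \eqref{eq:cum}.

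By \eqref{eq:K}, the grid version of $F=\Delta_k-\ee\Delta_k$ is $3$-Lipschitz, so $\ee F^2\leq9$. For even $r\geq4$, the Poincar\'e inequality for $|F|^{r/2}$ and Cauchy--Schwarz give
\[
\ee F^r\leq(\ee|F|^{r/2})^2+\tfrac94r^2\,\ee F^{r-2}\leq\big(9+\tfrac94r^2\big)\ee F^{r-2}.
\]
Hence $\ee|F|^r\leq C_r\ee F^2$ for even $r$, and by Cauchy--Schwarz also for odd $r\geq3$. Finally, $\sum_k\Var\Delta_k\leq\Var(L_t-L_s)$ by association.
\end{proof}

The next lemma uses convexity. Its starting point, that a convex function of a Gaussian vector is distributed as a convex function of one normal variable, is a known consequence of Ehrhard's inequality; see \cite{Val}. That such variables have nonnegative skewness goes back to van Zwet \cite{vZ}. We need quantitative versions in both directions.

\begin{lemma}\label{lem:skew}
Let $F$ be $L_t$ or $\int_s^tK_u\,\dd u$, where $0\leq s<t$. Put $G=(F-\ee F)/\sqrt{\Var F}$ and $\eta=\ee G^3$. Then
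\[
\dtv(F)\leq8\eta,\qquad \ee|G|^3\leq\eta+2.
\]
If $\ee G^5\leq M\eta$ with $M\geq1$, then also $\dk(F)\geq\eta/(12M^{3/2})$.
\end{lemma}

\begin{proof}
Note that $F$ is unbounded, so $\Var F>0$. Ehrhard's inequality \cite{Ehr} states that $A\mapsto\Phi^{-1}(\pp(\xi\in A))$ is concave under Minkowski combinations of convex sets. Apply it to the sublevel sets of a grid version of $F$. It shows that the quantile function composed with $\Phi$ is convex, and this property passes to the limit. We may thus assume that $G=g(Z)$, with $Z$ standard normal and $g$ convex and nondecreasing. As $F$ has sub-Gaussian tails, $g$ grows at most linearly and is therefore Lipschitz.

Put $T=A_g(Z)g'(Z)$. This is a bounded, nonnegative, \emph{nondecreasing} function of $Z$. By \eqref{eq:cov},
\begin{equation}\label{eq:stein}
\ee[Gf(G)]=\ee[Tf'(G)]
\end{equation}
for locally Lipschitz $f$ with polynomially bounded derivative. In particular $\ee T=1$ and $\eta=2\Cov(T,G)$. Stein's equation for the indicator of a Borel set has a solution with $|f'|\leq2$ \cite[Section 3.3]{NP12}, so $\dtv(F)\leq2\,\ee|T-1|$.

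Let $m=\ee|G|$. As a function of $u=\Phi(z)$, the quantity $\ee[G\one\{Z>z\}]$ is concave, vanishes at $0$ and $1$, and has maximum $m/2$. Therefore
\[
\Cov(\one\{Z>z\},G)\geq\frac m2u(1-u)=\frac m4\,\ee\big|\one\{Z>z\}-\bar\Phi(z)\big|.
\]
Up to a constant, $T$ is a positive mixture of these indicators. Hence $\Cov(T,G)\geq\frac m4\ee|T-1|$, and $\dtv(F)\leq4\eta/m$.

Since $G^-$ is nonincreasing in $Z$, \eqref{eq:stein} gives $\ee(G^-)^3=2\,\ee[TG^-]\leq2\,\ee G^-=m$. So $\ee|G|^3\leq\eta+2m\leq\eta+2$. By Cauchy--Schwarz, $1\leq m(\eta+2m)$, which forces $m\geq1/2$ when $\eta\leq1$. Thus $\dtv(F)\leq8\eta$, the case $\eta>1$ being trivial.

For the lower bound let $\psi(y)=ye^{-y^2/M}$. Then $\psi'(y)\geq1-3y^2/M$, so $\psi(y)-y+y^3/M$ is nondecreasing. Also $\Cov(T,G^3)=\frac14\ee G^5-\eta\leq M\eta/4$. Consequently
\[
\Cov(T,\psi(G))\geq\Cov(T,G)-\frac1M\Cov(T,G^3)\geq\frac\eta4.
\]
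By \eqref{eq:stein} with $f(y)=-\frac M2e^{-y^2/M}$, the left side equals $-(1+M/2)\,\ee\psi(G)$. As $\ee\psi(Z)=0$, integration by parts gives $|\ee\psi(G)|\leq\dk(F)\int|\psi'|\leq2\sqrt M\,\dk(F)$. The claim follows.
\end{proof}

We can now determine the order of the error.

\begin{theorem}\label{thm:skew}
There is an absolute constant $C_0$ such that, for every continuous boundary, every $x\geq\ell_0$ and every $t>0$,
\[
\dtv(L_t)\leq\frac{8\,\kappa_3(L_t)}{V_t^{3/2}}\leq\frac{C_0}{V_t^{1/2}}.
\]
Conversely, there are $c,c',c''>0$, depending on $\ell$ and $x$, such that for all $t\geq1$
\[
\dk(L_t)\geq\frac{c\,\kappa_3(L_t)}{V_t^{3/2}}\geq\frac{c'}{V_t^{3/2}}\geq\frac{c''}{t^{3/2}}.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:skew} and \eqref{eq:cum}. The variable $J_0=\int_0^1K_s\,\dd s$ is nonnegative and nondegenerate, hence not normal. By Lemmas~\ref{lem:pos} and~\ref{lem:skew},
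\begin{equation}\label{eq:k3}
\kappa_3(L_t)\geq\kappa_3(J_0)>0,\qquad t\geq1.
\end{equation}
For $F=L_t$ in Lemma~\ref{lem:skew}, we obtain from \eqref{eq:cum} and \eqref{eq:k3} that
\[
\ee G^5=10\eta+\frac{\kappa_5(L_t)}{V_t^{5/2}}\leq10\eta+\frac{C_5'}{V_t^{3/2}}\leq\Big(10+\frac{C_5'}{\kappa_3(J_0)}\Big)\eta.
\]
So $M$ can be chosen independently of $t$, which proves the first lower bound. The other two follow from \eqref{eq:k3} and from $V_t\leq9C_2\lceil t\rceil$, a case of Lemma~\ref{lem:cum}.
\end{proof}

To estimate the cumulants, we compare them with moments of
\[
N_k=\max_{k-1\leq s\leq k}(\ell_s+U_s)^+,\qquad k\geq1,
\]
which involve only the unreflected process.

\begin{lemma}\label{lem:N}
If $\ell$ is bounded above, then for $r=1,2,3$ and $t\geq2$,
\[
c\sum_{k\leq t-1}\ee N_k^r\leq\kappa_r(L_t)\leq C\sum_{k\leq t+1}\ee N_k^r.
\]
\end{lemma}

\begin{proof}
Over $[k-1,k]$ the process $e^sK_s=\int_0^se^u\,\dd L_u$ increases by at most $e^kN_k$. Hence
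\begin{equation}\label{eq:LN}
L_k-L_{k-1}\leq eN_k.
\end{equation}
This gives the upper bound, directly for $r=1$ and through \eqref{eq:cum} for $r=2,3$.

For the lower bound we first show that
\begin{equation}\label{eq:small}
\pp\big(K_k\leq\tfrac12\ee K_k\big)\geq c,\qquad k\geq1.
\end{equation}
With the time change $v=e^{2s}-1$ we have $e^kK_k=\max_{v\leq e^{2k}-1}(B_v+w(v))^+$, where $B$ is a Brownian motion and $w(v)=e^s\ell_s-x$. Let $m=e^k\ee K_k$, and note that $m\geq m_1:=e\,\ee K_1>0$. The function $w$ is continuous, $w(0)\leq0$, and $\ell$ is bounded above. So there is $A>0$ with $w(v)\leq m_1/4+A\sqrt v$ for all $v\geq0$. Put
\[
S=\max_{m^2\leq v\leq e^{2k}-1}(B_v-B_{m^2}+w(v))^+,
\]
with $S=0$ if the range is empty. Then $\ee S\leq2m$, so $\pp(S\leq4m)\geq1/2$. The event
\[
\big\{B_v\leq m/4-A\sqrt v\ \text{ for all }v\leq m^2,\quad B_{m^2}\leq-4m\big\}
\]
is independent of $S$. Its probability is positive and, by scaling, does not depend on $m$. If it occurs and $S\leq4m$, then $e^kK_k\leq m/2$. This proves \eqref{eq:small}.

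Let $J_k=\int_k^{k+1}K_s\,\dd s$. Then $J_k\geq(1-e^{-1})K_k\geq cN_k$, and the first inequality is an equality when $N_{k+1}=0$. Since $\ell$ is bounded above, $\pp(N_{k+1}=0)\geq c$ for all $k\geq1$. This event and the one in \eqref{eq:small} are both decreasing in the noise. Harris' inequality, applied along refining grids, gives $\pp(J_k\leq\frac12\ee J_k)\geq c$. Hence $\ee J_k\leq C\sqrt{\Var J_k}$.

This has two consequences. First, $\ee J_k^r\leq C\,\ee|J_k-\ee J_k|^r$ for $r=2,3$. Second, $J_k\geq0$ implies $\dtv(J_k)\geq\Phi(-C)$. By Lemma~\ref{lem:skew} the skewness $\eta$ of $J_k$ is then bounded away from zero, so that $\eta+2\leq C\eta$ and $\ee|J_k-\ee J_k|^3\leq C\kappa_3(J_k)$. Altogether,
\[
\kappa_r(J_k)\geq c\,\ee J_k^r\geq c'\,\ee N_k^r,\qquad r=1,2,3.
\]
Sum over $k\leq t-1$ and use \eqref{eq:super}.
\end{proof}

The following estimate adapts the classical second moment method for Gaussian extremes, with time scale $b^{-2}$ at level $b$ \cite{Erd,Pic}, to a boundary that is merely continuous.

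\begin{lemma}\label{lem:I}
If $\ell$ is bounded above, then $\sum_{k\leq n}\ee N_k^r\asymp I_r(n)$ for $r=1,2,3$.
\end{lemma}

\begin{proof}
Both sides are positive and increasing in $n$, with bounded increments. We may therefore ignore additive constants and bounded shifts of $n$. Write $b(s)=\max(1,-\ell_s)$ and $f(y)=y^{1-r}e^{-y^2/2}$, a decreasing function.

Choose $s_1,s_2,\ldots$ successively, with $s_i$ minimizing $b$ over $[0,n]\setminus\bigcup_{j<i}D_j$, where
\[
b_j=b(s_j),\qquad D_j=(s_j-b_j^{-2},s_j+b_j^{-2}).
\]
Then $b_i\leq b_j$ and $|s_i-s_j|\geq b_i^{-2}$ for $i<j$, so the procedure terminates. Every $s\in[0,n]$ lies in some $D_i$ with $b_i\leq b(s)$. We compare both sides with
\[
\Sigma=\sum_ib_i^{-2}f(b_i).
\]

\emph{The integral.} The intervals $[s_i,s_i+b_i^{-2})$ are disjoint, and on the $i$-th one $a\leq b_i+2/b_i$. Hence $\Sigma\leq CI_r(n+1)$. Conversely, for $u\leq n$ we have $a(u)=e^{u-s}b(s)$ for some $s\leq u$. So for some $i$,
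\[
a(u)\geq b_i\exp\big((|u-s_i|-b_i^{-2})^+\big).
\]
Since $f(ye^v)\leq f(y)e^{-y^2v}$ for $v\geq0$, integration gives $I_r(n)\leq4\Sigma$.

\emph{Upper bound on the moments.} The density of $U_1$ is at most $C\phi$. So the law of $(U_s)_{s\geq1}$ is at most $C$ times that of the stationary process $\tilde U_s=e^{-s}B_{e^{2s}}$. Stationarity and the reflection principle give
\[
\pp\Big(\sup_{D_i}\tilde U>z\Big)\leq2\bar\Phi\big(ze^{-2/b_i^2}\big),\qquad z>0.
\]
Using $\int_y^\infty(z-y)^r\phi(z)\,\dd z\leq r!\,y^{-r-1}\phi(y)$, we find
\[
\ee\Big[\Big(\big(\sup_{D_i}\tilde U-b_i\big)^+\Big)^r\Big]\leq Cb_i^{-2}f(b_i).
\]
If $b(s)\geq b_i>1$, then $\ell_s\leq-b_i$. If $b_i=1$, the last estimate remains true with $\sup\ell$ in place of $-b_i$. Each $D_i$ meets at most three intervals $[k-1,k]$. Therefore $\sum_{2\leq k\leq n}\ee N_k^r\leq C\Sigma$.

\emph{Lower bound on the moments.} Discard the indices with $s_i<1$ or $b_i>e^{s_i}$. By the disjointness noted above, they contribute at most $2+\int_1^\infty f(e^{u-1})\,\dd u$ to $\Sigma$. For the others let $E_i=\{U_{s_i}\geq b_i+1/b_i\}$. As $U_s$ has mean $-xe^{-s}$ and variance $1-e^{-2s}$,
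\[
\pp(E_i)\geq\bar\Phi(b_i+C/b_i)\geq c\,\bar\Phi(b_i).
\]
Fix $k$ and consider only indices with $s_i\in(k-1,k]$. For $i<j$ put $\theta=e^{-|s_i-s_j|}$. Bounding the tail of $\tilde U_{s_i}+\tilde U_{s_j}$, we get
\[
\pp(E_i\cap E_j)\leq C\,\bar\Phi\Big(\frac{b_i+b_j}{\sqrt{2+2\theta}}\Big)\leq C\,\pp(E_i)\,e^{-cb_j^2|s_i-s_j|}.
\]
Here we used that the square of the argument is at least $b_i^2+b_j^2(1-\theta)/8$, and that $\bar\Phi(y)e^{y^2/2}$ decreases. The open intervals of radius $b_j^{-2}/2$ around the $s_j$ are disjoint. Since $e^{-cy}\leq Cy^{-2}$,
\[
\sum_{j>i}e^{-cb_j^2|s_i-s_j|}\leq\frac C{b_i^2}\sum_{j>i}\frac{b_j^{-2}}{|s_i-s_j|^2}\leq\frac C{b_i^2}\int_{b_i^{-2}/2}^\infty\frac{\dd v}{v^2}\leq C.
\]
Put $Q=\sum_ib_i^{-r}\one_{E_i}$ and $\nu=\sum_i\one_{E_i}$. We have shown that
\[
\ee[Q\nu]\leq2\sum_ib_i^{-r}\sum_{j\geq i}\pp(E_i\cap E_j)\leq C\,\ee Q.
\]
On $E_i$ we have $N_k\geq1/b_i$, so $Q\leq\nu N_k^r$. Cauchy--Schwarz gives $(\ee Q)^2\leq\ee N_k^r\,\ee[Q\nu]$. Hence $\ee N_k^r\geq c\,\ee Q\geq c'\sum_ib_i^{-2}f(b_i)$. Summing over $k$ completes the proof.
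\end{proof}

\begin{theorem}\label{thm:rate}
Let $\ell$ be continuous and bounded above. Then $\kappa_r(L_t)\asymp I_r(t)$ for $r=1,2,3$, and
\[
\dk(L_t)\asymp\dtv(L_t)\asymp\frac{I_3(t)}{I_2(t)^{3/2}}\geq\frac1{\sqrt t}.
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:N} and~\ref{lem:I} with Theorem~\ref{thm:skew}. The last inequality follows from $I_0(t)\leq t$ and H\"older's inequality $I_2\leq I_3^{2/3}I_0^{1/3}$.
\end{proof}

For the integral test no upper bound on $\ell$ is needed.

\begin{theorem}\label{thm:test}
Let $\ell$ be any continuous boundary.
\begin{itemize}
\item[(i)] If $I_2(\infty)<\infty$, then $L_t-\ee L_t$ converges in $L^2$ to a variable with positive third moment. No deterministic centering and scaling of $L_t$ gives a nondegenerate normal limit.
\item[(ii)] If $I_2(\infty)=\infty$, then $V_t\to\infty$ and $\dtv(L_t)\to0$. Moreover, with $\rho$ the inverse function of $V$, the processes
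\[
L^n_u=\frac{L_{\rho(nu)}-\ee L_{\rho(nu)}}{\sqrt n}
\]
converge weakly in $C[0,\infty)$ to standard Brownian motion.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\ell_s\geq-1$, then $a\leq e$ on $[s,s+1]$. This cannot happen for arbitrarily large $s$, so $\ell$ is bounded above. By Lemma~\ref{lem:I}, $\sum_k\ee N_k^2<\infty$. From \eqref{eq:cum} and \eqref{eq:LN} we get $\Var(L_t-L_s)\leq C\sum_{k\geq s}\ee N_k^2$, which proves convergence in $L^2$. The fourth central moments are bounded by \eqref{eq:cum}. Hence the third central moments converge, and their limit is positive by \eqref{eq:k3}. The limit law is thus neither degenerate nor normal. The last claim follows by convergence of types.

(ii) If $\ell$ is bounded above, Theorem~\ref{thm:rate} gives $V_t\to\infty$. Otherwise choose times $u_j\geq2$ with $u_{j+1}\geq u_j+1$ and $\ell_{u_j}=\max_{s\leq u_j}\ell_s\to\infty$. By \eqref{eq:K} and Doob's inequality, $(K_{u_j-1}-\ell_{u_j})^+$ is bounded in $L^2$. So the events
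\[
\Omega_j=\{\ell_{u_j}+U_{u_j}>e^{-1}K_{u_j-1}\}
\]
have probability tending to one. Let $\zeta_j$ be $\int_{u_j-2}^{u_j-1}e^v\,\dd W_v$, normalized to have variance one, and let $s\in[u_j,u_j+1]$. The derivative of $K_s$ with respect to the Gaussian coordinate $\zeta_j$ is nonnegative. On $\Omega_j$ the maximum in \eqref{eq:K} is attained only after $u_j-1$, so there the derivative equals $e^{u_j-s}(e^{-2}-e^{-4})^{1/2}$. Gaussian integration by parts gives $\Cov(K_s,\zeta_j)\geq c\,\pp(\Omega_j)$. Thus $\Var\int_{u_j}^{u_j+1}K_s\,\dd s\geq c$ for large $j$, and $V_t\to\infty$ by \eqref{eq:super}. In both cases Theorem~\ref{thm:skew} gives $\dtv(L_t)\to0$.

The function $V$ is continuous. It is strictly increasing, since $V_t-V_s\geq\Var(L_t-L_s)>0$ for $s<t$. So $\rho$ is well defined. Summing \eqref{eq:joint} as in Lemma~\ref{lem:cum} gives
\[
|\Cov(L_s,L_t-L_s)|\leq C,\qquad|\kappa(L_{s_1},\ldots,L_{s_r})|\leq C_r\sum_iV_{s_i}.
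\]
Hence $\Cov(L^n_u,L^n_v)\to\min(u,v)$, and the joint cumulants of order $r\geq3$ are $O(n^{1-r/2})$. The finite-dimensional distributions therefore converge.

For tightness we use the inequality of Newman and Wright \cite{NW}: partial sums $S_1,\ldots,S_m$ of centered associated variables with $\Var S_m=v^2$ satisfy $\pp(\max_j|S_j|\geq\lambda v)\leq2\,\pp(|S_m|\geq(\lambda-\sqrt2)v)$. By Lemma~\ref{lem:pos} and path continuity,
\[
\limsup_{n\to\infty}\pp\Big(\sup_{0\leq v\leq\delta}|L^n_{u+v}-L^n_u|>\varepsilon\Big)\leq4\bar\Phi\big(\varepsilon/\sqrt\delta-\sqrt2\big)
\]
for every $u\geq0$ and $\varepsilon>0$. The right side is $o(\delta)$ as $\delta\downarrow0$, which proves tightness.
\end{proof}

\subsection{Particular reflecting boundaries}

If $\ell$ is bounded, then $I_r(t)\asymp t$, and both distances have exact order $t^{-1/2}$. In particular this is the rate in the central limit theorem of \cite{MS}, for all parameter values, and the bound $t^{-1/2}$ in Theorem~\ref{thm:rate} is attained. A rising boundary attains the universal bound of Theorem~\ref{thm:skew}.

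\begin{proposition}
If $x=0$ and $\ell_t=t^2$, then $\dk(L_t)\asymp\dtv(L_t)\asymp t^{-3/2}$.
\end{proposition}

\begin{proof}
Let $R=Y-\ell$. Integrating \eqref{eq:sde} from the last zero of $R$ before $t$ gives
\[
0\leq R_t\leq\max_{s\leq t}\big(\sqrt2(W_s-W_t)-\tfrac13t^2(t-s)\big).
\]
The right side is stochastically dominated by an exponential variable with mean $3/t^2$, and is bounded in $L^3$ for $t\leq1$. So $\|R_t\|_3\leq C/(1+t^2)$.

Up to a deterministic function, $L_t$ equals $\sqrt2W_t+R_t+\int_0^tR_s\,\dd s$. Hence $V_t\sim2t$. Also, the increment of $L$ over $[0,t]\cap[k-1,k]$ is the sum of a constant, an increment of $\sqrt2W$, and a term $\varepsilon_k$ with $\|\varepsilon_k\|_3\leq Ck^{-2}$. Expand $\kappa_3(L_t)$ by multilinearity. The purely Brownian terms vanish. By \eqref{eq:joint}, the others add up to at most $C\sum_kk^{-2}$. So $\kappa_3(L_t)$ is bounded, and Theorem~\ref{thm:skew} applies.
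\end{proof}

Next we locate the point at which the central limit theorem breaks down for a receding boundary.

\begin{proposition}
Let $\ell$ be continuous, with $\ell_t=-\sqrt{2\log t+\beta\log\log t}$ for large $t$. Then $L_t$ is asymptotically normal if and only if $\beta\leq1$. For $\beta=1$ both distances have order $(\log\log t)^{-3/2}$. For $1<\beta\leq2$ we have $\ee L_t\to\infty$ and $L_t/\ee L_t\to1$ in $L^2$, while $L_t-\ee L_t$ has a non-normal limit.
\end{proposition}

\begin{proof}
For large $t$ we have $a(t)=-\ell_t$, so the integrand of $I_r$ has order $t^{-1}(\log t)^{(1-r-\beta)/2}$. Thus $I_r(\infty)=\infty$ exactly when $\beta\leq3-r$, and $I_r(t)\asymp\log\log t$ in the case of equality. Apply Theorems~\ref{thm:rate} and~\ref{thm:test}.
\end{proof}

For this family the Kolmogorov--Erd\H{o}s threshold is $\beta=3$. So infinitely many crossings, unbounded mean idleness and asymptotic normality cease at three different values, namely $\beta=3$, $2$ and $1$.

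The minimum in \eqref{eq:I} cannot be omitted. Let $\ell_t=-t$, apart from very narrow spikes that reach level zero at the integers. The integral formed with $\max(1,-\ell)$ in place of $a$ then converges. Yet $a\leq e$, so the central limit theorem holds at rate $t^{-1/2}$.

Mean reversion is also essential. For $\gamma=0$, $x=0$ and $\ell_t=\alpha t$, the variable $L_t/\sqrt t$ has the same half-normal law for all $t>0$, although $V_t\to\infty$.

Finally, replacing $Y$ by $-Y$ turns reflection at an upper boundary $d_t$ into reflection at the lower boundary $-d_t$. All results therefore carry over to the loss process, with `bounded above' replaced by `bounded below'.

\end{document}
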